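# A short proof of the McKennan–Nicolae equivalence theorem for regression with unobserved covariates

Claude

*Autonomous unpublished manuscript*

## Summary

High-throughput biological measurements are often confounded by unrecorded covariates, some of which leave only a weak trace in the data. McKennan & Nicolae (2019) corrected the shrinkage that such covariates cause in the usual principal components adjustment, and showed that the resulting estimator asymptotically matches ordinary least squares with all covariates observed. We give a short, self-contained proof. Like theirs, it requires independent Gaussian errors, a known and fixed number of latent covariates, bounded loadings and confounding, a lower bound on the strength of the weakest latent covariate, and a sparsity-type condition on the coefficients of interest. Two exact identities show that, up to small remainders, the estimated factors and the corrected confounding coefficients equal their targets times the same nearly orthogonal matrix. This matrix cancels from the estimator, so no individual eigenvalue or eigenvector has to be expanded. One argument yields both of the original equivalence theorems, with an explicit rate and without conditions on the gaps or ratios between the factor strengths.

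*Some key words:* Confounding; High-dimensional factor analysis; Principal components; Shrinkage correction; Unobserved covariates; Weak factors.

## 1. Introduction

Batch, cell composition and other unrecorded variables affect most genomic experiments. For data $Y\in\mathbb R^{p\times n}$ on $p$ genomic units and $n$ samples, a standard model is

$$Y=BX^T+LC^T+\mathcal E,\qquad \mathcal E_{hi}\sim\mathcal N(0,\sigma_h^2)\ \text{independently},\tag{1}$$

where $X\in\mathbb R^{n\times d}$ is observed and $C\in\mathbb R^{n\times K}$ is not. The rows $\beta_1,\dots,\beta_p$ of $B$ are the parameters of interest. One would like to estimate a given $\beta_g$ as accurately as if $C$ had been recorded.

Many adjustments for $C$ are available (Leek & Storey, 2008; Gagnon-Bartsch & Speed, 2012; Sun et al., 2012). The difficulty of the problem depends on the nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of

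$$\mathcal I=P_X^\perp C\,(p^{-1}L^TL)\,C^TP_X^\perp,$$

where $P_X^\perp$ projects out $X$. Wang et al. (2017) attained the accuracy of ordinary least squares when all of these eigenvalues are of order $n$. McKennan & Nicolae (2019) showed that earlier methods can inflate Type I error when $\lambda_K=O(n^{1/2})$, and proposed a corrected estimator. Their main result, Theorem 1, and its extension, Theorem 2, give conditions under which this estimator is asymptotically equivalent to ordinary least squares even when $\lambda_K$ is bounded.

Their route to these theorems passes through the asymptotic behaviour of each estimated eigenvalue and of loadings identified column by column. Both theorems assume that the $\lambda_k$ are separated. In addition, the first assumes that $\lambda_1/\lambda_K$ is bounded, while the second assumes a relation between the loadings and the error variances. McKennan & Nicolae (2018) and McKennan (2020) developed related theory for dependent samples.

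The closest earlier argument to ours is that of Bai & Ng (2023), who simplified the theory of principal components by taking matrix norms directly in the eigenvector equation. They count the whole Gram matrix of the noise as error, which in the present notation requires $\lambda_K\to\infty$. We borrow their strategy together with two known devices. One is to centre the Gram matrix of the noise, as in Cai & Zhang (2018). The other is to absorb the cross terms between signal and noise into a matrix of rank $K$, as in Zhou & Chen (2023). Inference on factors and loadings without eigenvalue gaps or a bounded condition number was obtained earlier by Fan et al. (2024).

Our contribution is the observation that the shrinkage correction is exactly the centring that the eigenvector equation needs. The corrected estimator can then be read off from that equation, and the equivalence theorem follows from a few norm and second-moment bounds. We state the results in § 3, under assumptions implied by those of McKennan & Nicolae (2019), and prove them in the Supplementary Material below. Beyond textbook linear algebra and probability, we use only a chi-squared tail bound and the usual net bound for a spectral norm.

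## 2. The model, the estimator and intuition

### 2.1. Notation

For a matrix $M$, we write $M_{h*}$ for row $h$, viewed as a column vector, and $M_{*k}$ for column $k$. The orthogonal projection on to its column space is $P_M$, and $P_M^\perp=I-P_M$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Limits are taken as $n\to\infty$. The dimensions $d$ and $K$ are fixed, while $p$ and all other parameters may depend on $n$.

### 2.2. The model and its parametrization

In (1), let $X$, $B$, $L$ and $C$ be nonrandom. Suppose that $X$ has rank $d$ and that $\mathcal I$ has known rank $K\ge1$. Put

$$C_2=P_X^\perp C,\qquad \Omega=(X^TX)^{-1}X^TC,\qquad \rho=p^{-1}\sum_{h=1}^p\sigma_h^2,\qquad \lambda=\lambda_K.$$

The matrix $\Psi=n^{-1}C_2^TC_2$ is invertible. Replacing $(L,C)$ by $(L\Psi^{1/2},C\Psi^{-1/2})$ leaves $Y$, $\mathcal I$ and both estimators of $\beta_g$ below unchanged. We therefore take $\Psi=I_K$, so that $np^{-1}L^TL$ has eigenvalues $\lambda_1,\dots,\lambda_K$.

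Following Sun et al. (2012), split the data into

$$Y_1=YX(X^TX)^{-1}=B+L\Omega^T+\mathcal E_1,\qquad Y_2=YP_X^\perp=LC_2^T+\mathcal EP_X^\perp.\tag{2}$$

The rows of $\mathcal E_1=\mathcal EX(X^TX)^{-1}$ are independent with distributions $\mathcal N\{0,\sigma_h^2(X^TX)^{-1}\}$, and $\mathcal E_1$ is independent of $Y_2$.

### 2.3. Estimating $B$ with and without $C$

If $C$ is observed, ordinary least squares with design matrix $(X\ C)$ gives

$$\hat L^{\rm OLS}=n^{-1}Y_2C_2,\qquad \hat\beta_g^{\rm OLS}=(Y_1)_{g*}-\Omega\hat L^{\rm OLS}_{g*},\qquad (\hat\sigma_g^{\rm OLS})^2=\frac{\|P_{C_2}^\perp(Y_2)_{g*}\|^2}{n-d-K}.$$

Otherwise $C_2$ and $\Omega$ are estimated as follows.

**Algorithm 1** (McKennan & Nicolae, 2019, Algorithm 2).

(a) Let the columns of $n^{-1/2}\hat C_2$ be the leading $K$ right singular vectors of $Y_2$, and set

$$\hat L=n^{-1}Y_2\hat C_2,\qquad \hat\sigma_h^2=\frac{\|P_{\hat C_2}^\perp(Y_2)_{h*}\|^2}{n-d-K}\quad(h=1,\dots,p).$$

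(b) With $\hat\rho=p^{-1}\sum_h\hat\sigma_h^2$ and $\hat\lambda_k=np^{-1}\|\hat L_{*k}\|^2$, set

$$\hat\Omega=Y_1^T\hat L(\hat L^T\hat L)^{-1}\operatorname{diag}\Big(\frac{\hat\lambda_1}{\hat\lambda_1-\hat\rho},\dots,\frac{\hat\lambda_K}{\hat\lambda_K-\hat\rho}\Big).$$

(c) Return $\hat\beta_g=(Y_1)_{g*}-\hat\Omega\hat L_{g*}$.

### 2.4. Rescaling by the weakest factor

Let $m=n-d$, and let the columns of $Q\in\mathbb R^{n\times m}$ be an orthonormal basis of the null space of $X^T$. With $\delta=\{n/(p\lambda)\}^{1/2}$, define

$$Z=(p\lambda)^{-1/2}YQ=AV^T+N,\qquad A=\delta L,\quad V=n^{-1/2}Q^TC,\quad N=(p\lambda)^{-1/2}\mathcal EQ.\tag{3}$$

Then $V^TV=I_K$ and the smallest singular value of $A$ is $1$. The rows of $N$ are independent $\mathcal N(0,v_hI_m)$ vectors, where $v_h=\sigma_h^2/(p\lambda)$. Put $\kappa=\sum_hv_h=\rho/\lambda$ and $\hat\kappa=\hat\rho/\lambda$.

Since $Y_2=(p\lambda)^{1/2}ZQ^T$ and $Z$ has rank at least $K$ almost surely, we have $\hat C_2=n^{1/2}Q\hat V$, where $\hat V\in\mathbb R^{m\times K}$ contains the leading right singular vectors of $Z$. Hence

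$$\delta\hat L=Z\hat V,\qquad \delta\hat L^{\rm OLS}=ZV,\qquad (m-K)\hat\kappa=\|ZP_{\hat V}^\perp\|_F^2.\tag{4}$$

In particular, $\delta^2\hat L^T\hat L=\lambda^{-1}\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$ contains the $K$ largest eigenvalues of $Z^TZ$. Therefore $D=\lambda^{-1}\operatorname{diag}(\hat\lambda_1-\hat\rho,\dots,\hat\lambda_K-\hat\rho)$ contains the $K$ largest eigenvalues of $Z^TZ-\hat\kappa I_m$, and Steps (a) and (b) become

$$(Z^TZ-\hat\kappa I_m)\hat V=\hat VD,\qquad \hat\Omega=\delta Y_1^TH,\qquad\text{where } H=Z\hat VD^{-1}.\tag{5}$$

Under the assumptions of § 3.1, $D$ is invertible with probability tending to one; see Lemma 2. Quantities involving $D^{-1}$ may be set to zero when it is not.

### 2.5. Intuition regarding the correction in Step (b)

Write $P=P_A$. Because $P^\perp Z=P^\perp N$,

$$Z^TZ-\hat\kappa I_m=Z^TPZ+W,\qquad W=N^TP^\perp N-\hat\kappa I_m.\tag{6}$$

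Multiply (6) on the right by $\hat VD^{-1}$, and use (5) and $Z^TP=VA^T+N^TP$. With $G=A^TH\in\mathbb R^{K\times K}$, this gives

$$\hat V=VG+R,\qquad R=N^TPH+W\hat VD^{-1}.\tag{7}$$

Substituting the expression for $Y_1$ in (2) into (5) gives

$$\hat\Omega=\Omega G+\delta B^TH+\delta\mathcal E_1^TH.\tag{8}$$

Both identities are exact, and the same matrix $G$ appears in both. The reason is that the shift by $\hat\kappa$, which makes $W$ small, is also the shift that Step (b) places in its denominators.

If the remainders are negligible, then $G$ is nearly orthogonal, because $V$ and $\hat V$ both have orthonormal columns. It follows that

$$\hat\Omega\hat L_{g*}\approx\Omega GG^T\hat L_{g*}^{\rm OLS}\approx\Omega\hat L_{g*}^{\rm OLS},$$

whatever $G$ may be. The three lemmas of § 3 bound these remainders.

## 3. Theoretical results

### 3.1. Assumptions

Throughout, the setting is that of § 2.2, the index $g\in\{1,\dots,p\}$ is nonrandom, and $c>1$ is a constant.

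**Assumption 1.** The matrix $n^{-1}X^TX$ has a positive-definite limit, and $c^{-1}\le\sigma_h^2\le c$ for all $h$.

**Assumption 2.** We have $\|L_{h*}\|\le c$ for all $h$, $\lambda\ge c^{-1}$ and $n^{3/2}/(p\lambda)\to0$.

**Assumption 3.** We have $\|\Omega\|\le c$, and $b=\sum_{h=1}^p\|\beta_h\|$ satisfies $b=o(p\lambda n^{-3/2})$.

Each of these follows from the assumption with the same number in McKennan & Nicolae (2019). Their bounds on $L_{h*}^T\Psi L_{h*}$ and $\|\Omega\Psi^{-1}\Omega^T\|$ do not depend on the parametrization, and become bounds on $\|L_{h*}\|^2$ and $\|\Omega\|^2$ when $\Psi=I_K$. They require $B$ to have uniformly bounded entries, with $o(p\lambda n^{-3/2})$ nonzero entries in each of its $d$ columns, which implies our condition on $b$. The remaining conditions above appear among theirs unchanged.

We express error bounds in terms of $\epsilon=(\delta^2+n^{-1})^{1/2}$. This definition and Assumptions 2 and 3 give

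$$\delta n^{-1/2}\le\epsilon^2,\qquad \epsilon^2+b\delta^2=o(n^{-1/2}).\tag{9}$$

### 3.2. Asymptotic properties of the noise and the estimated loadings

The first lemma shows that the noise matrices in (7) are of order $\epsilon$, and of order $\epsilon^2$ in the few directions that matter.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Then $\hat\kappa-\kappa=O_p(n^{-1})$ and*

$$\|PN\|+\|W\|=O_p(\epsilon).\tag{10}$$

*If $x\in\mathbb R^m$ is nonrandom or a function of $N_{g*}$ alone, and $\|x\|=O_p(1)$, then*

$$\|PNx\|+\|V^TWx\|=O_p(\epsilon^2).\tag{11}$$

Inserting these bounds in (7) controls the output of Step (a).

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Then $D$ is invertible with probability tending to one, $\|D^{-1}\|$, $\|H\|$ and $\|G\|$ are $O_p(1)$, and*

$$\|GG^T-I_K\|=O_p(\epsilon^2),\qquad \|\hat L_{g*}-G^T\hat L_{g*}^{\rm OLS}\|=O_p(\epsilon^2).\tag{12}$$

### 3.3. The two estimates of $\beta_g$ are asymptotically equivalent

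The next lemma controls the output of Step (b), and the main theorem follows from it.

**Lemma 3.** *Suppose Assumptions 1–3 hold. Then $\|\hat\Omega-\Omega G\|=O_p(\epsilon^2+b\delta^2)$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then*

$$\|\hat\beta_g-\hat\beta_g^{\rm OLS}\|=O_p\Big\{\frac1n+\frac{(1+b)n}{p\lambda_K}\Big\}=o_p(n^{-1/2}),\tag{13}$$

*and there are random vectors $\xi_n\sim\mathcal N(0,I_d)$ such that*

$$\hat\sigma_g^{-1}\big\{(X^TX)^{-1}+n^{-1}\hat\Omega\hat\Omega^T\big\}^{-1/2}(\hat\beta_g-\beta_g)=\xi_n+o_p(1).\tag{14}$$

*Remark 1.* Equations (13) and (14) imply equations (21) and (22) of McKennan & Nicolae (2019), which are the conclusions of both their Theorem 1 and their Theorem 2. By § 3.1, both theorems follow in full.

*Remark 2.* We do not use their separation of the $\lambda_k$, their bounds on $\lambda_1/\lambda_K$ and $n/p$, or the condition in their Theorem 2 that links the left singular vectors of $LC_2^T$ to the error variances.

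## 4. Discussion

Three features keep the proof short. First, the matrix $G$ cancels, so it never has to be identified. This removes the need for sign conventions, eigenvalue gaps and expansions of individual eigenvalues. Second, the remainder in (7) involves the signal only through $P$, $H$, $\hat V$ and $D^{-1}$, which are bounded in probability however large $\lambda_1/\lambda_K$ is. Factors of unequal strength therefore need no separate treatment. Third, the dependence between $\hat V$ and the errors of unit $g$ is handled by substituting (7) into itself once and setting aside one term of a sum.

The argument is tailored to inference on $\beta_g$. It does not reproduce the statements of McKennan & Nicolae (2019) about individual factors. Like their theorems, it concerns one unit at a time and requires $K$ to be known. It also retains Gaussian errors, which give the independence in (2) and the distributional facts used below.

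## Supplementary material

### S1. Preliminaries

We use two published facts.

(i) If $\zeta_1,\dots,\zeta_p$ are independent standard normal variables, $a_1,\dots,a_p>0$ and $t>0$, then

$$\operatorname{pr}\Big\{\Big|\sum_ha_h(\zeta_h^2-1)\Big|\ge2\Big(t\sum_ha_h^2\Big)^{1/2}+2t\max_ha_h\Big\}\le2e^{-t}$$

(Laurent & Massart, 2000, Lemma 1).

(ii) There is a set $\mathcal U$ of at most $9^m$ unit vectors in $\mathbb R^m$ such that $\|S\|\le2\max_{u\in\mathcal U}|u^TSu|$ for every symmetric $m\times m$ matrix $S$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

Assumptions 1 and 2 give, for all $h$,

$$v_h\le c\delta^2/n,\qquad \kappa\le c^2,\qquad \sum_hv_h^2\le c^3\delta^2/n,$$

$$\|A_{h*}\|\le c\delta,\qquad E\|N_{h*}\|^2\le c\delta^2,\qquad E\|Z_{h*}\|\le2c\delta.\tag{S1}$$

Let $y=\delta^{-1}Z_{g*}$, which is a function of $N_{g*}$ alone. By (S1) and (4),

$$\|y\|=O_p(1),\qquad \hat L_{g*}=\hat V^Ty,\qquad \hat L_{g*}^{\rm OLS}=V^Ty.\tag{S2}$$

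### S2. Proof of Lemma 1

Let $S=N^TN-\kappa I_m$. For a fixed unit vector $u$, the variable $u^TSu$ is distributed as $\sum_hv_h(\zeta_h^2-1)$. When $t=3n$, the threshold in (i) is $O(\delta)$ by (S1). Since $9^me^{-3n}\to0$, a union bound and (ii) give

$$\|S\|=O_p(\delta),\qquad \|N\|^2\le\kappa+\|S\|=O_p(1).$$

We next bound $\hat\kappa$. Let $\Pi$ be the orthogonal projection on to the span of the columns of $V$ and $\hat V$, which has rank at most $2K$. We have $Z\Pi^\perp=N\Pi^\perp$ and $ZP_V^\perp=NP_V^\perp$, and $ZP_{\hat V}$ is a best rank-$K$ approximation to $Z$. Therefore

$$\|N\|_F^2-2K\|N\|^2\le\|Z\Pi^\perp\|_F^2\le\|ZP_{\hat V}^\perp\|_F^2\le\|ZP_V^\perp\|_F^2\le\|N\|_F^2.$$

The variable $\|N\|_F^2$ has mean $m\kappa$ and variance $2m\sum_hv_h^2=O(\delta^2)$. By (4), $(m-K)\hat\kappa=m\kappa+O_p(1)$, so $\hat\kappa-\kappa=O_p(n^{-1})$.

Since $\operatorname{tr}P=K$, we have $E\|PN\|_F^2=m\sum_hP_{hh}v_h\le cK\delta^2$. Thus $\|PN\|=O_p(\delta)$ and

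$$\|W-S\|\le\|PN\|^2+|\hat\kappa-\kappa|=O_p(\epsilon^2).$$

This proves (10), and shows that it suffices to prove (11) with $S$ in place of $W$.

After dividing $x$ by $\max(1,\|x\|)$, we may assume that $\|x\|\le1$. Write

$$PNx=\sum_hP_{*h}N_{h*}^Tx,\qquad V^TSx=\sum_hV^T(N_{h*}N_{h*}^T-v_hI_m)x.$$

In each sum the term with $h=g$ is $O_p(\delta^2)$, because $\|N_{g*}\|=O_p(\delta)$, $v_g\le c\delta^2$ and

$$\|P_{*g}\|^2=A_{g*}^T(A^TA)^{-1}A_{g*}\le\|A_{g*}\|^2\le c^2\delta^2.$$

Given $N_{g*}$, the vector $x$ is fixed, and the other terms of each sum are independent with mean zero. The conditional expected squared norms of their totals are at most

$$\sum_hP_{hh}v_h\le cK\delta^2/n,\qquad 3K\sum_hv_h^2\le3Kc^3\delta^2/n,$$

respectively. The second bound uses $E\{(u^TN_{h*})^2(w^TN_{h*})^2\}\le3v_h^2$ for fixed $u$ and $w$ of norm at most one. By Markov's inequality and (9), both totals are $O_p(\delta n^{-1/2})=O_p(\epsilon^2)$. This proves (11). $\square$

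### S3. Proof of Lemma 2

By Weyl's inequality, the $K$th singular value of $PZ=AV^T+PN$ is at least $1-\|PN\|$. Applying Weyl's inequality to (6) then gives

$$D_{KK}\ge1-2\|PN\|-\|W\|=1-o_p(1).$$

So $D$ is positive definite with probability tending to one, and $\|D^{-1}\|=O_p(1)$. By (5), $H^TH=D^{-1}+\hat\kappa D^{-2}$, whence $\|H\|=O_p(1)$. Now (7) and (10) give

$$\|R\|=O_p(\epsilon),\qquad \|G\|=\|\hat V-R\|=O_p(1).$$

Let $x$ be as in Lemma 1. Substituting $\hat V=VG+R$ into the formula for $R$ yields

$$x^TR=(PNx)^TH+(V^TWx)^TGD^{-1}+x^TWRD^{-1}=O_p(\epsilon^2).\tag{S3}$$

Here the first two terms are bounded using (11), and the third using $\|W\|\,\|R\|=O_p(\epsilon^2)$.

Taking $x$ to be each column of $V$ in (S3) shows that $\|V^TR\|=O_p(\epsilon^2)$. Hence

$$I_K-G^TG=\hat V^T\hat V-G^TG=G^TV^TR+R^TVG+R^TR=O_p(\epsilon^2).$$

As $G$ is square, $GG^T$ and $G^TG$ have the same eigenvalues, and the first bound in (12) follows. Taking $x=y$ in (S3) gives the second, because $\hat L_{g*}-G^T\hat L_{g*}^{\rm OLS}=R^Ty$ by (S2). $\square$

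### S4. Proof of Lemma 3

We bound the last two terms of (8). By (S1),

$$E\|B^TZ\|\le\sum_h\|\beta_h\|\,E\|Z_{h*}\|\le2cb\delta,$$

so $\delta\|B^TH\|\le\delta\|B^TZ\|\,\|D^{-1}\|=O_p(b\delta^2)$.

The matrix $H$ is a function of $Y_2$, and is therefore independent of $\mathcal E_1$. Consequently

$$E\big(\|\mathcal E_1^TH\|_F^2\mid Y_2\big)\le c\operatorname{tr}\{(X^TX)^{-1}\}\|H\|_F^2=O_p(n^{-1}).$$

The conditional Markov inequality and (9) give $\delta\|\mathcal E_1^TH\|=O_p(\delta n^{-1/2})=O_p(\epsilon^2)$. $\square$

### S5. Proof of Theorem 1

By the definitions of the two estimators,

$$\hat\beta_g-\hat\beta_g^{\rm OLS}=\Omega(I_K-GG^T)\hat L_{g*}^{\rm OLS}-\Omega G(\hat L_{g*}-G^T\hat L_{g*}^{\rm OLS})-(\hat\Omega-\Omega G)\hat L_{g*}.$$

Both $\hat L_{g*}$ and $\hat L_{g*}^{\rm OLS}$ are $O_p(1)$ by (S2). Lemmas 2 and 3 therefore bound the right-hand side by $O_p(\epsilon^2+b\delta^2)$. Together with (9), this is (13).

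For (14), put $\Gamma=n(X^TX)^{-1}+\Omega\Omega^T$, and define $\hat\Gamma$ in the same way with $\hat\Omega$ in place of $\Omega$. The vector

$$\hat\beta_g^{\rm OLS}-\beta_g=(\mathcal E_1)_{g*}-\delta^{-1}\Omega V^TN_{g*}$$

is a difference of independent centred Gaussian vectors and has covariance matrix $n^{-1}\sigma_g^2\Gamma$. Thus

$$\xi_n=n^{1/2}\sigma_g^{-1}\Gamma^{-1/2}(\hat\beta_g^{\rm OLS}-\beta_g)\sim\mathcal N(0,I_d).$$

Lemmas 2 and 3 give $\hat\Gamma=\Gamma+o_p(1)$. By Pythagoras' theorem and (12),

$$\hat\sigma_g^2-(\hat\sigma_g^{\rm OLS})^2=\frac n{m-K}\big(\|\hat L_{g*}^{\rm OLS}\|^2-\|\hat L_{g*}\|^2\big)=O_p(\epsilon^2).$$

Since $(m-K)(\hat\sigma_g^{\rm OLS})^2\sim\sigma_g^2\chi^2_{m-K}$, it follows that $\hat\sigma_g^2=\sigma_g^2+o_p(1)$.

By Assumptions 1 and 3, $\sigma_g^2$ and the eigenvalues of $\Gamma$ are bounded away from zero and infinity. Using (13), the left-hand side of (14) therefore equals

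$$\hat\sigma_g^{-1}\hat\Gamma^{-1/2}\{\sigma_g\Gamma^{1/2}\xi_n+o_p(1)\}=\xi_n+o_p(1).\qquad\square$$
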